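\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\title{Optimal Prediction of Resistance and Support Levels under Constant Elasticity of Variance Processes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a constant elasticity of variance process with elasticity $\beta>0$ and drift $\mu\neq0$. Let $\ell$ be an integrable aspiration level, independent of $X$, whose law is admissible in the sense of Ma. Ma's theorem on the problem $\inf_{0\le\tau\le T}\E|X_\tau-\ell|$ states that the stopping set is a band when $\mu>0$ and the region below one curve when $\mu<0$, and that nonlinear integral equations determine the boundaries among continuous curves in a prescribed range. We give a short proof of the whole theorem, for both signs of the drift at once. It uses no smooth fit, no local time-space formula and no partial differential equation. The shape and continuity of the boundaries come from one concavity property of the value function, and the integral equations come from a telescoping sum.
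\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Ma \cite[Theorem 4.1]{Ma} on the optimal prediction of resistance and support levels. The underlying model is due to De Angelis and Peskir \cite{DP}. Following Simon's aspiration level hypothesis \cite{Simon}, they give a representative trader an unobserved random target price $\ell$, and they look for the stopping time that brings the asset price closest to $\ell$ on average. They solved this problem for geometric Brownian motion.

Ma replaced geometric Brownian motion by the constant elasticity of variance (CEV) diffusion
\begin{equation}\label{cev}
dX_t=\mu X_t\,dt+\sigma X_t^{\beta+1}\,dB_t,\qquad \mu\ne0,\quad \sigma>0,\quad \beta>0 .
\end{equation}
The discounted price is then a strict local martingale, and waiting is optimal at very high prices even under positive drift. For admissible laws of $\ell$ (Definition \ref{def:adm}), the stopping set has two boundaries if $\mu>0$ and one if $\mu<0$, and these are characterised by nonlinear integral equations.

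The proof in \cite{Ma} takes the free-boundary route of \cite{PS}. It uses the parabolic equation in the continuation set and test functions to prove continuity of the boundaries. It then establishes smooth fit by a coupling and localisation argument, and applies the local time-space formula of \cite{Pcurves}. It is written out for $\mu>0$, and the case $\mu<0$ is left to analogy.

We never differentiate the value function $V$. Two observations make this possible.

The first is that $V(t,\cdot)$ is concave in natural scale wherever it is optimal to continue, while the loss function is convex in natural scale wherever stopping can occur. Comparing the two gives the shape of the stopping set, the continuity of its boundaries and their limits at maturity. It also shows that the boundaries stay strictly away from the median interval of $\ell$, which removes the case of touching boundaries that is treated separately in \cite{Ma}.

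The second is that the expected increment of $V(t,X_t)$ over a short time step is known exactly until a boundary is hit. After that moment it lies between zero and the expected increment of the loss. Summing over a fine partition gives the integral equations, because the price spends no time on the boundaries.

Both observations have antecedents. Concavity in natural scale is the classical tool for infinite-horizon problems; see Dayanik and Karatzas \cite{DK}. Our finite-horizon version is a derivative-free form of the inequality $\mathbb L_XV=-V_t\le0$ used in \cite{Ma}, where $\mathbb L_X$ is the generator of $X$. De Angelis \cite{DA} proved continuity of boundaries without smooth fit, by analytic means. The bound on increments is an elementary case of the principle that the drift of the payoff dominates the compensator of a Snell envelope; see Jacka \cite{Jacka}, El Karoui et al.\ \cite{EK}, and Jacka and Norgilas \cite{JN}, who also argue along partitions. Our uniqueness argument is that of Peskir \cite{Pput}, arranged as in Christensen and Salminen \cite[Theorem 3.5]{CS}. The estimates \eqref{super}, the integrability of $H$ in Lemma \ref{lem:dynkin} and the inclusions of Lemma \ref{lem:location} appear in \cite{Ma} and are proved again here. We quote only standard stochastic calculus, the basic facts on the CEV process in Section \ref{sec:cev}, and the textbook existence theorem for optimal stopping times.

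Section \ref{sec:cev} collects what we need about the CEV process. Section \ref{sec:form} sets up the stopping problem. Section \ref{sec:sol} states and proves the theorem, and Section \ref{sec:concl} concludes.

\section{The constant elasticity of variance process}\label{sec:cev}

Throughout, $\mu\neq0$, $\sigma>0$, $\beta>0$ and the horizon $T>0$ are fixed. The words increasing and decreasing are used in the weak sense.

\medskip
1. \emph{Definition}. For $x>0$, equation \eqref{cev} has a pathwise unique strong solution $X^x$ with $X_0^x=x$. It remains in $(0,\infty)$ for all time and is strong Markov; see \cite{LM}. We drive all the $X^x$ by one Brownian motion $B$. Each of them generates the augmented filtration $(\mathcal F_t)$ of $B$, so they have the same stopping times. We write $\P_x$ and $\E_x$ when $X=X^x$.

\medskip
2. \emph{Martingale properties}. By pathwise uniqueness, $X^x\le X^y$ for $x\le y$. Thus $e^{-\mu s}X_s^x$ and $e^{-\mu s}(X^y_s-X^x_s)$ are non-negative local martingales, and hence supermartingales. With $\mu^+=\max\{\mu,0\}$, every stopping time $\tau\le s$ therefore satisfies
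\begin{equation}\label{super}
\E_xX_\tau\le e^{\mu^+s}x,\qquad \E|X^y_\tau-X^x_\tau|\le e^{\mu^+s}|y-x| .
\end{equation}

3. \emph{Density and moments}. Put $\nu=1/(2\beta)$ and $\theta_s=(e^{2\mu\beta s}-1)/(2\mu\beta)$. The transition density of $X$ is $p(x,z;s)=e^{-\mu s}p_0(x,e^{-\mu s}z;\theta_s)$, where
\[
p_0(x,z;s)=\frac{x^{1/2}z^{-2\beta-3/2}}{\sigma^2\beta s}\,
I_\nu\Big(\frac{(xz)^{-\beta}}{\sigma^2\beta^2s}\Big)
\exp\Big(-\frac{x^{-2\beta}+z^{-2\beta}}{2\sigma^2\beta^2s}\Big);
\]
see \cite{LM}. The power series of the Bessel function gives $I_\nu(y)\le (y/2)^\nu e^y/\Gamma(\nu+1)$. Since $2(xz)^{-\beta}\le x^{-2\beta}+z^{-2\beta}$, it follows that $p(x,z;s)\le k\,s^{-1-\nu}z^{-2\beta-2}$ for $0<s\le T$, with $k$ independent of $x$, $z$ and $s$. Integrating over $z>1$, we get
\begin{equation}\label{moment}
\sup_{x>0}\ \sup_{\varepsilon\le s\le T}\E_xX_s^{1+\beta}<\infty\qquad\text{for } 0<\varepsilon\le T.
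\end{equation}
Hence $s\mapsto X_s$ is continuous in $L^1(\P_x)$ on $(0,T]$. It is also continuous at $0$, because \eqref{super} gives $\E_x|X_s-x|\le(e^{\mu^+s}-1)x+2\E_x(x-X_s)^+$. A compact subset of $L^1$ is uniformly integrable, so
\begin{equation}\label{ui}
\{X_s:0\le s\le T\}\ \text{ is uniformly integrable under }\P_x .
\end{equation}

4. \emph{Scale and support}. A scale function $\varphi$ of $X$ is given by $\varphi'(x)=\exp(\mu x^{-2\beta}/(\sigma^2\beta))$. We call $f$ \emph{$\varphi$-concave} on an interval $I$ if $f\circ\varphi^{-1}$ is concave on $\varphi(I)$, and we define $\varphi$-convexity likewise. For $0<x_1\le x\le x_2<\infty$ with $x_1<x_2$, the exit time $\rho$ from $(x_1,x_2)$ is finite, and
\begin{equation}\label{chord}
\E_xf(X_\rho)=\frac{\varphi(x_2)-\varphi(x)}{\varphi(x_2)-\varphi(x_1)}\,f(x_1)+\frac{\varphi(x)-\varphi(x_1)}{\varphi(x_2)-\varphi(x_1)}\,f(x_2);
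\end{equation}
see \cite[Chapter VII]{RY}. We also use the \emph{support property}: for $\varepsilon>0$ and every continuous $w:[0,s]\to(0,\infty)$ with $w(0)=x$, we have $\P_x(\sup_{u\le s}|X_u-w(u)|<\varepsilon)>0$. Indeed, $X^{-\beta}/(\sigma\beta)$ has unit diffusion coefficient and a drift that is bounded on compact subsets of $(0,\infty)$. So Girsanov's theorem reduces this property to the same one for Brownian motion.

\section{Formulation of the problem}\label{sec:form}

Let $\ell\ge0$ be independent of $X$, with $\E\ell<\infty$ and with a continuous distribution function $F$ such that $F(0)=0$. Its medians form an interval $[m,M]\subset(0,\infty)$. The prediction problem is
\begin{equation}\label{pred}
V_*(x)=\inf_{0\le\tau\le T}\E_x|X_\tau-\ell| ,
\end{equation}
where $\tau$ runs over the stopping times of $X$. As in \cite{DP}, we introduce the loss function
\[
G(x)=\int_0^x\big(F(y)-\tfrac12\big)\,dy .
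\]
It is convex and $C^1$, it satisfies $|G'|\le\frac12$, and it is minimal exactly on $[m,M]$. We have $\E|x-\ell|=2G(x)+\E\ell$, since the two sides agree at $0$ and have the same derivative. In particular,
\begin{equation}\label{Gbounds}
x/2-\E\ell\le G(x)\le x/2 .
\end{equation}
For $(t,x)\in[0,T]\times(0,\infty)$ let
\begin{equation}\label{value}
V(t,x)=\inf_{0\le\tau\le T-t}\E_xG(X_\tau).
\end{equation}
By independence, $V_*(x)=2V(0,x)+\E\ell$, and \eqref{pred} has the same optimal stopping times as \eqref{value} with $t=0$. Clearly $V\le G$, and $V$ is increasing in $t$. The stopping set is $D=\{V=G\}$ and the continuation set is $C=\{V<G\}$. Their sections at time $t$ are denoted by $D_t$ and $C_t$, so that $D_T=(0,\infty)$. For the problem started at time $t$ we put $\tau_D=\inf\{u\ge0:(t+u,X_u)\in D\}$.

Where $F'$ exists, set
\[
H(x)=\mathbb L_XG(x)=\mu x\big(F(x)-\tfrac12\big)+\tfrac12\sigma^2x^{2\beta+2}F'(x).
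\]
The next definition is that of \cite{Ma}, with its inequalities written in terms of $H$.

\begin{definition}[Admissible laws]\label{def:adm}
Suppose that $F$ is $C^1$ off a locally finite set and that $F'$ is locally bounded. We call $F$ \emph{admissible} if the following holds wherever $H$ is defined.
\begin{itemize}
\item[(i)] For $\mu>0$: there is $\alpha\in(0,m)$ with $H<0$ on $(0,\alpha)$ and $H>0$ on $(\alpha,m)$.
\item[(ii)] For $\mu<0$: there is $\gamma\in(M,\infty)$ with $H>0$ on $(M,\gamma)$ and $H<0$ on $(\gamma,\infty)$.
\end{itemize}
\end{definition}

From now on $F$ is admissible. Let $\Lambda=[\alpha,\infty)$ if $\mu>0$, and $\Lambda=(0,\gamma]$ if $\mu<0$. The formula for $H$ shows that $H=0$ on $(m,M)$, that $H>0$ on $(M,\infty)$ if $\mu>0$, and that $H>0$ on $(0,m)$ if $\mu<0$. So in both cases, almost everywhere,
\begin{equation}\label{signs}
H<0\ \text{ off }\Lambda,\qquad H\ge0\ \text{ on }\Lambda,\qquad H>0\ \text{ on }\Lambda\setminus[m,M].
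\end{equation}
The exceptional points play no role, since $X$ has a density and so spends no time in a Lebesgue null set. The function $G'/\varphi'$ is locally Lipschitz, with derivative $2H/(\sigma^2x^{2\beta+2}\varphi')$. Therefore
\begin{equation}\label{convex}
G\text{ is $\varphi$-convex on $\Lambda$, and strictly so on each interval in }\Lambda\setminus[m,M].
\end{equation}

The integral equations involve the functions
\[
J(t,x)=\E_xG(X_{T-t}),\qquad K(s,x,y,z)=\E_x\big[H(X_s)\1_{\{y<X_s<z\}}\big],
\]
and $L(s,x,z)=K(s,x,0,z)$. The kernel $K$ is called $M$ in \cite{Ma}.

The next two lemmas contain all the integrability arguments that the strict local martingale makes necessary. Since $T$ is arbitrary, the first one also holds with $T-t$ in place of $T$.

\begin{lemma}\label{lem:dynkin}
We have $\E_x\int_0^T|H(X_u)|\,du<\infty$. For stopping times $\rho\le\rho'\le T$,
\begin{equation}\label{dynkin}
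\E_x\big[G(X_{\rho'})-G(X_\rho)\big]\le\E_x\int_\rho^{\rho'}H(X_u)\,du .
\end{equation}
Equality holds if $X_u\le\psi(u)$ for all $u\in[\rho,\rho')$, where $\psi$ is a locally bounded function on $[0,T)$.
\end{lemma}

\begin{proof}
As $G'$ is locally Lipschitz, the It\^o--Tanaka formula gives
\[
N_s:=G(X_s)-G(x)-\int_0^sH(X_u)\,du=\int_0^s\sigma X_u^{\beta+1}G'(X_u)\,dB_u .
\]
The bound $H^-(y)\le|\mu|y/2$ and \eqref{super} show that $\E_x\int_0^TH^-(X_u)\,du<\infty$. Let $\rho_n=\inf\{u:X_u\ge n\}\wedge T$. Then $\E_xN_{\rho_n}=0$, so \eqref{Gbounds} and \eqref{super} give $\E_x\int_0^{\rho_n}H(X_u)\,du\le e^{\mu^+T}x/2-G(x)$. The first claim follows by monotone convergence for $H^+$. Consequently the local martingale $N$ is bounded below on $[0,T]$ by an integrable random variable, and Fatou's lemma gives \eqref{dynkin}.

Under the last hypothesis, the stochastic integrand is bounded on $[\rho\wedge s,\rho'\wedge s)$ for each $s<T$. Hence $\E_x[N_{\rho'\wedge s}-N_{\rho\wedge s}]=0$. Every stopping time $\tau\le T$ satisfies $X_{\tau\wedge s}\le X_\tau+X_s$, so \eqref{ui} allows us to let $s\uparrow T$.
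\end{proof}

\begin{lemma}\label{lem:snell}
The function $V$ is continuous, and $\tau_D$ is optimal in \eqref{value}. For stopping times $\rho\le\rho'\le T-t$,
\begin{equation}\label{sub}
\E_xV(t+\rho,X_\rho)\le\E_xV(t+\rho',X_{\rho'}).
\end{equation}
Equality holds if $(t+u,X_u)\in C$ for all $u\in[\rho,\rho')$.
\end{lemma}

\begin{proof}
By \eqref{super}, both $V$ and $J$ are Lipschitz in $x$, uniformly in $t$. For $0\le s\le s'\le T$, comparing a stopping time $\tau\le s'$ with $\tau\wedge s$ gives
\[
0\le V(T-s,x)-V(T-s',x)\le\E_x\Big[G(X_s)-\min_{s\le u\le s'}G(X_u)\Big].
\]
The variable in brackets lies in $[0,X_s/2+\E\ell]$ and tends to $0$ as $s'-s\to0$. By \eqref{ui}, so does its mean. Thus $V$ is continuous. So is $J$, because $s\mapsto X_s$ is continuous in $L^1$.

We use the following standard theorem \cite[Theorem 2.4 and Corollary 2.9]{PS}. Suppose that a continuous loss $\widehat G(t,x)$ satisfies $\E_x\sup_{u\le T-t}|\widehat G(t+u,X_u)|<\infty$ for all $(t,x)$, and that its value function $\widehat V$ is continuous. Then $\widehat V(t+u,X_u)$ is a submartingale, and the first entry time into $\{\widehat V=\widehat G\}$ is optimal.

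We apply it to $\widehat G=\min\{G,J+1\}$. This function is bounded below, and $J(t+u,X_u)=\E_x[G(X_{T-t})\mid\mathcal F_u]$ has an integrable supremum by \eqref{moment} and Doob's inequality. So the hypothesis on $\widehat G$ holds. Clearly $\widehat V\le V$. Conversely, given $\tau$, let $\tau'=\tau$ if $\widehat G(t+\tau,X_\tau)=G(X_\tau)$, and let $\tau'=T-t$ otherwise. Then $\E_xG(X_{\tau'})\le\E_x\widehat G(t+\tau,X_\tau)$, whence $\widehat V=V$. Since $V\le J$, we also have $\{V=\widehat G\}=D$.

It follows that $\tau_D$ is optimal, and that $V(t+u,X_u)$ is a continuous submartingale with integrable supremum. This gives \eqref{sub}. Under the last hypothesis, $\rho'\le\rho''$, where $\rho''$ is the first entry time into $D$ from $\rho$ onwards. The strong Markov property and the optimality of $\tau_D$ give equality in \eqref{sub} for the pair $\rho,\rho''$, and hence for the pair $\rho,\rho'$.
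\end{proof}

\begin{lemma}\label{lem:location}
For $t<T$, the set $D_t$ is bounded, increases with $t$, and satisfies $[m,M]\subseteq D_t\subseteq\Lambda$. If $\mu<0$, then also $(0,M]\subseteq D_t$.
\end{lemma}

\begin{proof}
The sections increase because $V$ is increasing in $t$. They contain $[m,M]$ because $G$ is minimal there. For $x\in D_t$ we have $G(x)\le J(t,x)\le\frac12\sup_{y>0}\E_yX_{T-t}$, so $D_t$ is bounded by \eqref{moment} and \eqref{Gbounds}.

If $x\notin\Lambda$, let $\rho$ be the exit time from a bounded neighbourhood of $x$ disjoint from $\Lambda$, capped at $T-t$. Then \eqref{dynkin} and \eqref{signs} give $\E_xG(X_\rho)<G(x)$, so $x\in C_t$.

If $\mu<0$ and $x\le M$, then $G'(x)\le0$ and $\E_xX_\tau\le x$. By convexity, $\E_xG(X_\tau)\ge G(x)+G'(x)(\E_xX_\tau-x)\ge G(x)$ for all $\tau\le T-t$, so $x\in D_t$.
\end{proof}

\section{Solution to the problem}\label{sec:sol}

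The following is \cite[Theorem 4.1]{Ma}, with the addition of the strict inequalities at $m$ and $M$.

\begin{theorem}\label{thm:main}
Let $X$ solve \eqref{cev} with $\mu\ne0$, $\sigma>0$ and $\beta>0$. Let $\ell\ge0$ be independent of $X$, with $\E\ell<\infty$ and an admissible distribution function.

\smallskip
\noindent\textup{(a)} If $\mu>0$, then $D_t=[a(t),c(t)]$ for $t<T$, and $D_T=(0,\infty)$. The functions $a$ and $c$ are continuous on $[0,T)$, with $a$ decreasing and $c$ increasing, and
\[
\alpha\le a(t)<m\le M<c(t)<\infty,\qquad a(T-)=\alpha,\qquad c(T-)=\infty .
\]
Among continuous pairs on $[0,T)$ with $\alpha\le a\le m\le M\le c<\infty$, the pair $(a,c)$ is the only solution of
\begin{align}
J(t,a(t))&=G(a(t))+\int_t^TK(s-t,a(t),a(s),c(s))\,ds,\label{eqa}\\
J(t,c(t))&=G(c(t))+\int_t^TK(s-t,c(t),a(s),c(s))\,ds.\label{eqc}
\end{align}
The stopping time $\inf\{t\in[0,T):a(t)\le X_t\le c(t)\}\wedge T$ is optimal in \eqref{pred}, and on $[0,T]\times(0,\infty)$,
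\begin{equation}\label{repa}
V(t,x)=J(t,x)-\int_t^TK(s-t,x,a(s),c(s))\,ds .
\end{equation}

\noindent\textup{(b)} If $\mu<0$, then $D_t=(0,b(t)]$ for $t<T$, and $D_T=(0,\infty)$. The function $b$ is continuous and increasing on $[0,T)$, with $M<b(t)\le\gamma$ and $b(T-)=\gamma$. Among continuous functions on $[0,T)$ with $M\le b\le\gamma$, it is the only solution of
\begin{equation}\label{eqb}
J(t,b(t))=G(b(t))+\int_t^TL(s-t,b(t),b(s))\,ds .
\end{equation}
The stopping time $\inf\{t\in[0,T):X_t\le b(t)\}\wedge T$ is optimal in \eqref{pred}, and on $[0,T]\times(0,\infty)$,
\begin{equation}\label{repb}
V(t,x)=J(t,x)-\int_t^TL(s-t,x,b(s))\,ds .
\end{equation}

In both cases $V_*(x)=2V(0,x)+\E\ell$ for $x>0$.
\end{theorem}

\begin{proof}
We prove (a) and (b) together. When $\mu<0$ we write $a\equiv0$ and $c=b$, and we read $[0,c(t)]$ as $(0,c(t)]$. The curve $a\equiv0$ is never reached by $X$, and no equation is imposed on it. The formula for $V_*$ was obtained in Section \ref{sec:form}.

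\medskip
1. \emph{The function $V(t,\cdot)$ is $\varphi$-concave on every interval contained in $C_t$.}
Let $[x_1,x_2]\subseteq C_t$, and let $\rho$ be the exit time of $X$ from $(x_1,x_2)$. Since $V$ is continuous, $[t,t+h]\times[x_1,x_2]\subseteq C$ for some $h>0$. Put $f=V(t,\cdot)$. By Lemma \ref{lem:snell}, and because $V$ is increasing in time,
\[
f(x)=\E_xV(t+\rho\wedge h,X_{\rho\wedge h})\ge\E_xf(X_{\rho\wedge h})\qquad\text{for all }x\in[x_1,x_2].
\]
The process $X$ stopped at $\rho$ is Markov, so iteration gives $f(x)\ge\E_xf(X_{\rho\wedge nh})$ for every $n$. Letting $n\to\infty$, we obtain $f(x)\ge\E_xf(X_\rho)$. By \eqref{chord}, this is the required concavity.

\medskip
2. \emph{Shape of the stopping set.}
Let $t<T$. If $D_t$ were not an interval, then $C_t$ would have a component $(x_1,x_2)$ with both endpoints in $D_t\subseteq\Lambda$. By Step 1 and \eqref{convex}, the continuous function $V(t,\cdot)-G$ would be $\varphi$-concave on $[x_1,x_2]$. It vanishes at both ends, so it would be non-negative in between, contrary to the definition of $C_t$.

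Thus $D_t$ is an interval, and it is closed in $(0,\infty)$. By Lemma \ref{lem:location}, $D_t=[a(t),c(t)]\subseteq\Lambda$, where $a$ is decreasing, $c$ is increasing, $a\le m\le M\le c<\infty$, and $a\equiv0$ if $\mu<0$. The stopping times in the statement are therefore equal to $\tau_D$, which is optimal by Lemma \ref{lem:snell}.

\medskip
3. \emph{Continuity of the boundaries and their limits at $T$.}
Since $D$ is closed, $c(t+)\in D_t$ for $t<T$. Hence $c(t+)\le c(t)$, and by monotonicity $c$ is right-continuous. The same holds for $a$.

Define $a(T)$ and $c(T)$ to be the endpoints of $\Lambda$, and let $t_0\in(0,T]$. Suppose that $a(t_0)<a(t_0-)$ or $c(t_0-)<c(t_0)$, and let $I$ be the open interval between the two values. Then $I$ lies in $\Lambda\setminus[m,M]$, in $D_{t_0}$, and in $C_t$ for every $t<t_0$. On $I$, the function $G=\lim_{t\uparrow t_0}V(t,\cdot)$ is therefore a limit of $\varphi$-concave functions, and so it is $\varphi$-concave. This contradicts the strict convexity in \eqref{convex}. Taking $t_0<T$ gives continuity, and taking $t_0=T$ gives the stated limits.

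\medskip
4. \emph{For $t<T$ we have $a(t)<m$ and $c(t)>M$.}
Suppose that $c(t)=M$, and put $f=V(t,\cdot)-G(M)$. Then $f$ is $\varphi$-concave on $[M,\infty)$, with $f(M)=0$ and $f\le G-G(M)$. For $M<x<y$ this gives
\[
\frac{f(y)}{\varphi(y)-\varphi(M)}\le\frac{f(x)}{\varphi(x)-\varphi(M)}\le\frac{G(x)-G(M)}{\varphi(x)-\varphi(M)} .
\]
As $x\downarrow M$, the right-hand side tends to $G'(M)/\varphi'(M)=0$. So $f(y)\le0$. On the other hand, by the support property, $X^y$ stays above $M$ on $[0,T]$ with positive probability. Hence $f(y)\ge\E_y\min_{u\le T}G(X_u)-G(M)>0$, a contradiction. The mirror argument on $(0,m]$ excludes $a(t)=m$.

\medskip
5. \emph{Representation of $V$ and the integral equations.}
For a Borel set $S\subseteq[0,T]\times(0,\infty)$, write $H_S(t,x)=H(x)\1_S(t,x)$ and
\[
U_S(t,x)=J(t,x)-\E_x\int_0^{T-t}H_S(t+u,X_u)\,du .
\]
This is finite by Lemma \ref{lem:dynkin}. We claim that $V=U_D$. By Fubini's theorem this is \eqref{repa} or \eqref{repb}, and evaluating it on the boundaries gives \eqref{eqa}, \eqref{eqc} and \eqref{eqb}.

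The claim is trivial for $t=T$. For $t<T$, time-homogeneity lets us replace $T$ by $T-t$ and take $t=0$. Put $Y_u=V(u,X_u)$. For $n\ge1$ let $s_i=iT/n$, and let
\[
\rho_i=\inf\big\{u\in[s_i,s_{i+1}):X_u\in\{a(u),c(u)\}\big\}\wedge s_{i+1},\qquad 0\le i<n .
\]

During $[s_i,\rho_i)$, the path $(u,X_u)$ stays in $D$ or stays in $C$, and which of the two occurs is known at time $s_i$. In the first case $Y_u=G(X_u)$ on $[s_i,\rho_i]$, and we use the equality in Lemma \ref{lem:dynkin} with $\psi=c$. In the second case we use the equality in Lemma \ref{lem:snell}. Together they give
\begin{equation}\label{before}
\E_x[Y_{\rho_i}-Y_{s_i}]=\E_x\int_{s_i}^{\rho_i}H_D(u,X_u)\,du .
\end{equation}
If $\rho_i<s_{i+1}$, then $Y_{\rho_i}=G(X_{\rho_i})$, while $Y_{s_{i+1}}\le G(X_{s_{i+1}})$ always holds. So the inequalities \eqref{sub} and \eqref{dynkin} give
\begin{equation}\label{after}
0\le\E_x[Y_{s_{i+1}}-Y_{\rho_i}]\le\E_x\big[G(X_{s_{i+1}})-G(X_{\rho_i})\big]\le\E_x\int_{\rho_i}^{s_{i+1}}|H(X_u)|\,du .
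\end{equation}
Now add \eqref{before} and \eqref{after}, and sum over $i$. The increments of $Y$ telescope to $\E_x[Y_T-Y_0]=J(0,x)-V(0,x)$. Since $0\le H_D\le|H|$ before time $T$, we obtain
\[
|U_D(0,x)-V(0,x)|\le\E_x\int_0^T|H(X_u)|\,\1_{A_n}(u)\,du,\qquad A_n=\bigcup_{i<n}(\rho_i,s_{i+1}).
\]
Fix $u\in(0,T)$. Almost surely $X_u\notin\{a(u),c(u)\}$. By continuity, the path then avoids both curves on a neighbourhood of $u$, so $u\notin A_n$ for all large $n$. By Lemma \ref{lem:dynkin} and dominated convergence, the right-hand side tends to $0$. This proves the claim.

\medskip
6. \emph{Uniqueness.}
Let $(\tilde a,\tilde c)$ be any continuous solution in the stated range, with $\tilde a\equiv0$ if $\mu<0$. Let $S$ be the set with sections $S_t=[\tilde a(t),\tilde c(t)]$ for $t<T$ and $S_T=(0,\infty)$. Then $[m,M]\subseteq S_t\subseteq\Lambda$ for $t<T$. The integral equations say that $U_S=G$ on the curves $\tilde a$ and $\tilde c$, and the same equality holds at time $T$. For any stopping time $\rho\le T-t$, the strong Markov property gives
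\begin{equation}\label{markov}
U_S(t,x)=\E_x\Big[U_S(t+\rho,X_\rho)-\int_0^\rho H_S(t+u,X_u)\,du\Big].
\end{equation}
The same identity holds for $U_D=V$, with $H_D$ in place of $H_S$. We show that $S=D$.

\smallskip
\emph{(i) We have $U_S=G$ on $S$, and $U_S\ge V$ everywhere.}
In \eqref{markov}, let $\rho$ be the first time at which $(t+u,X_u)$ lies on $\tilde a$ or $\tilde c$, capped at $T-t$. Then $U_S(t+\rho,X_\rho)=G(X_\rho)$. If $(t,x)\in S$, the path stays in $S$ up to $\rho$. The equality in Lemma \ref{lem:dynkin}, with $\psi=\tilde c(t+\cdot)$, then gives $U_S(t,x)=G(x)\ge V(t,x)$. If $(t,x)\notin S$, the integral in \eqref{markov} vanishes, and $U_S(t,x)=\E_xG(X_\rho)\ge V(t,x)$.

\smallskip
\emph{(ii) We have $D\subseteq S$.}
Let $O=\{(s,y):0\le s<T,\ a(s)<y<c(s)\}$. This set is relatively open, and by Step 4 it contains $[0,T)\times\{m\}$. Start at $(0,m)$, where $U_S=G=V$, and let $\rho$ be the exit time of $(u,X_u)$ from $O$. Subtracting the two versions of \eqref{markov}, we get
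\[
0=\E_m(U_S-V)(\rho,X_\rho)+\E_m\int_0^\rho H_{O\setminus S}(u,X_u)\,du .
\]
The first term is non-negative by (i). By \eqref{signs}, $H>0$ almost everywhere on $O\setminus S$. So almost surely the path spends no time in $O\setminus S$ before $\rho$.

Suppose that the relatively open set $O\setminus S$ is non-empty, and pick a point $(s,y)$ in it with $s>0$. For small $\delta>0$, the path that stays at $m$ until time $s-\delta$ and then moves linearly to $(s,y)$ lies in $O$. By the support property, with positive probability $\rho>s$ and $(s,X_s)\in O\setminus S$. On this event the path spends positive time in $O\setminus S$ before $\rho$, a contradiction. Thus $O\subseteq S$, and taking closures of the sections gives $D\subseteq S$.

\smallskip
\emph{(iii) We have $S\subseteq D$.}
Let $(t,x)\in S$, and take $\rho=\tau_D$ in \eqref{markov}. By (i) and (ii), $U_S=G$ on $D$. Since $H_S\ge0$ before time $T$,
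\[
G(x)=U_S(t,x)\le\E_xG(X_{\tau_D})=V(t,x).
\]
Hence $(t,x)\in D$. Therefore $S=D$, that is, $(\tilde a,\tilde c)=(a,c)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved Ma's theorem under its original hypotheses: positive elasticity, non-zero drift, and an integrable, independent aspiration level with an admissible law. The sign of the drift matters only in locating the stopping set, through \eqref{signs} and Lemma \ref{lem:location}. The strict local martingale is handled by the moment bound \eqref{moment}, which keeps the upper boundary finite and gives the integrability needed in Section \ref{sec:form}. After that, concavity in natural scale gives the geometry of the stopping set, and the two-sided bound \eqref{after} takes the place of smooth fit and the local time-space formula. Numerical examples and comparative statics for the boundaries can be found in \cite{Ma}.

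\end{document}
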